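# Convex Inequalities Without Constraint Qualification: The Dimension of the Multipliers, with Applications in Hyperbolic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex lower semicontinuous data and consistent constraints, Dinh, Goberna, López and Volle (*Set-Valued Var Anal* 18:423–445, 2010) transcribe the implication

$$x\in C,\quad \mathcal H(x)\in -S\quad\Longrightarrow\quad f(x)\ge h(x)\qquad(\star)$$

by nets of multipliers in the dual cone $S^+$. Let $S$ be a pointed closed convex cone with nonempty interior in $\mathbb R^m$. We characterize the least $k$ for which these nets can always be confined to a finite sum of subcones of $S^+$ of dimension at most $k$ (Theorems 1 and 2). If $S$ is facially exposed, this number is 1 for polyhedral cones, 3 for the other nice cones, and 4 in all remaining cases (Theorem 3). Without facial exposedness it takes every value from 3 to $m$. For hyperbolicity cones, the subcones can be linear images of the cone of positive semidefinite $2\times2$ matrices. As applications we obtain a Farkas lemma without limits over nice cones, and we show that a linear program in $n$ variables over a hyperbolicity cone has a relaxation with the same value which consists of at most $n+1$ linear matrix inequalities of order two in the original variables.

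**Keywords** Convex inequalities · Farkas-type lemmas · Nice cones · Facial reduction · Hyperbolic programming

**Mathematics Subject Classifications (2020)** Primary 90C46 · 90C25; Secondary 52A20 · 90C22

## 1 Introduction

The subject of this paper is the multipliers that certify an implication

$$x\in C,\quad \mathcal H(x)\in -S\quad\Longrightarrow\quad f(x)\ge h(x)\qquad(\star)$$

when no constraint qualification (CQ) is available. In [3], Dinh, Goberna, López and Volle replace the Lagrange multiplier by a net $(z_i^*)$, which is allowed to move through the whole dual cone $S^+$. We ask how much of this freedom is needed. Can one write

$$z_i^*=z_{1i}^*+\dots+z_{Ni}^*,$$

where each summand stays in a fixed subcone of $S^+$ of small dimension? Subcones of dimension one or two are polyhedral, and for linear data they give nothing beyond exact multipliers. We call the least dimension that works for all data the *width* of $S$. Throughout, $S$ is finite dimensional, pointed, and has nonempty interior. The decision space is an arbitrary locally convex space.

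For facially exposed cones the width is at most four, whatever the dimension of $S$. It is at most three exactly when the cone is nice, so the width measures the gap between facial exposedness and niceness found by Roshchina [20]. For hyperbolicity cones, a single three-dimensional model suffices, namely the positive semidefinite matrices of order two. This holds although such cones need not be spectrahedral, nor even projections of spectrahedral cones [14, 15]. Our results assert the existence of the subcones, which depend on the data. We make no claim about the cost of finding them.

Notation and the results we borrow are collected in Section 2. Section 3 defines the width and identifies it with a separation property. Section 4 characterizes it by facial reduction. In Section 5 we compute it for facially exposed cones and show that it is unbounded in general. Section 6 constructs multipliers of order two for hyperbolicity cones. Sections 7 and 8 apply these results to DC (difference of convex) inequalities and to convex programs. Related work is discussed next to the corresponding statements.

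## 2 Preliminary Notions

Let $X$ be a locally convex Hausdorff space, with $X^*$ carrying the weak$^*$ topology. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, $f^*$ for the conjugate of $f$, and $i_C$ for the indicator function of $C$.

Let $Z$ be a real vector space of dimension $m\ge1$. For a subset $P$ of $Z$ or $Z^*$, $P^+$ is its positive dual cone and $P^\perp$ its annihilator. **Unless stated otherwise, $S\subset Z$ is a proper cone**, that is, a closed convex cone with nonempty interior which contains no line. Then $S^+$ is proper too.

If $L\subset Z$ is a subspace and $P\subset Z^*$, then $P|_L\subset L^*$ is the set of restrictions of elements of $P$. For closed convex cones $B_1,\dots,B_N\subset Z^*$, the bipolar theorem gives

$$\{c\in L^*: c\ge0\text{ on }L\cap B_1^+\cap\dots\cap B_N^+\}=\operatorname{cl}\,(B_1|_L+\dots+B_N|_L).\tag{2.1}$$

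We use two finite dimensional closedness criteria [19, Theorem 9.1 and Corollary 9.1.3].

- **(C1)** The image of a closed convex cone under a linear map is closed if the cone meets the kernel in a linear subspace.
- **(C2)** A finite sum of closed convex cones is closed if all of them lie in one convex cone containing no line.

The cone $S$ is *facially exposed* if each of its faces has the form $S\cap\ker s$ with $s\in S^+$. It is *nice* if $F^+=S^++F^\perp$ for each face $F$. Nice cones are facially exposed [16, Theorem 3]. Every face satisfies $S\cap\operatorname{span}F=F$.

A map $\mathcal H:X\to Z$ is *$S$-convex* if $z^*\circ\mathcal H$ is convex for all $z^*\in S^+$. In that case $-\mathcal H(\Omega)-S$ is convex for every convex $\Omega\subset X$. We call the data of $(\star)$ *admissible* if $f,h\in\Gamma(X)$, $C$ is closed and convex, $z^*\circ\mathcal H\in\Gamma(X)$ for all $z^*\in S^+$, and $C\cap\operatorname{dom}f\cap\mathcal H^{-1}(-S)\neq\emptyset$.

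**Theorem A** ([3, Theorem 4]) *Let $S$ be any closed convex cone and let the data be admissible. Then $(\star)$ holds if and only if, for every $x^*\in\operatorname{dom}h^*$, there is a net $(x_{1i}^*,x_{2i}^*,x_{3i}^*,z_i^*,\varepsilon_i)$ in $(X^*)^3\times S^+\times\mathbb R$ with*

$$f^*(x_{1i}^*)+i_C^*(x_{2i}^*)+(z_i^*\circ\mathcal H)^*(x_{3i}^*)\le h^*(x^*)+\varepsilon_i,\qquad (x_{1i}^*+x_{2i}^*+x_{3i}^*,\varepsilon_i)\to(x^*,0_+).$$

Such a net will be called a *certificate* for $x^*$.

## 3 Dual Approach by Blocks of Multipliers

A *block* of $S$ is a closed convex cone $B\subset S^+$. Its dimension is that of $\operatorname{span}B$. Since $S\subset B^+$, the constraint $\mathcal H(x)\in-B^+$ is a relaxation of $\mathcal H(x)\in-S$, and it involves only $\dim B$ scalar functions $z^*\circ\mathcal H$.

A *$k$-relaxation* of $S$ is a cone $K=B_1^+\cap\dots\cap B_N^+$, where the $B_j$ are finitely many blocks of dimension at most $k$. By (C2),

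$$K^+=B_1+\dots+B_N.\tag{3.1}$$

For a subspace $L\subset Z$, put

$$R(L):=\{c\in L^*: c\ge0\text{ on }S\cap L\}.$$

The *width* $w(S)$ is the least integer $k\ge1$ with this property: for every subspace $L$ and every $c\in R(L)$, there is a $k$-relaxation $K$ such that $c\ge0$ on $K\cap L$. The block $S^+$ shows that $w(S)\le m$.

The definition involves only homogeneous linear inequalities, but it governs all convex ones.

**Theorem 1** *For an integer $k\ge1$, these assertions are equivalent:*

- (a) $w(S)\le k$,
- (b) *every convex set $D\subset Z$ disjoint from $S$ is disjoint from some $k$-relaxation of $S$,*
- (c) *for every $X$, all admissible data satisfying $(\star)$, and every $x^*\in\operatorname{dom}h^*$, there are blocks $B_1,\dots,B_N$ of dimension at most $k$ and a certificate for $x^*$ with $z_i^*\in B_1+\dots+B_N$ for all $i$.*

*Proof* [(a) ⇒ (b)] Choose a $k$-relaxation $K$ which minimizes the dimension of $L:=\operatorname{span}(D\cap K)$. Suppose that $D\cap K\ne\emptyset$. Separating the disjoint convex sets $D\cap K$ and $S\cap L$ in $L$, we get a nonzero $c\in R(L)$ with $c\le0$ on $D\cap K$. By (a), $c\ge0$ on $K'\cap L$ for some $k$-relaxation $K'$. Then $D\cap K\cap K'\subset\ker c$, which contradicts the choice of $K$.

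[(b) ⇒ (c)] Put $h_0:=\langle x^*,\cdot\rangle-h^*(x^*)$, so that $h_0\le h$. Let $\Omega:=\{x\in C: f(x)<h_0(x)\}$. By $(\star)$, the convex set $D:=-\mathcal H(\Omega)-S$ is disjoint from $S$. Hence it is disjoint from some $k$-relaxation $K$, and $(\star)$ holds with $K,h_0$ in place of $S,h$. These new data are admissible because $S\subset K$. Theorem A and (3.1) give the required certificate.

[(c) ⇒ (a)] Given $L$ and $c\in R(L)$, take $X=C=L$, $f=c$, $h=0$ and $\mathcal H(x)=-x$. A certificate for $x^*=0$ must have $x_{1i}^*=c$, $x_{2i}^*=0$ and $x_{3i}^*=-z_i^*|_L$. Thus $z_i^*|_L\to c$, and (2.1) completes the proof. □

## 4 Transcribing the Inequality $w(S)\le j+2$

We use the facial reduction of Borwein and Wolkowicz [2]. A *reduction sequence* for a subspace $L$ is a list $s_1,\dots,s_j\in L^\perp$ such that, starting from $F_0:=S$,

$$s_i\ge0\text{ on }F_{i-1},\qquad F_i:=F_{i-1}\cap\ker s_i\qquad(i=1,\dots,j).$$

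Zero terms are allowed. The last face $F_j$ contains $S\cap L$, and we call it a *$j$-step face* for $L$. Adding two reduction sequences term by term shows that the intersection of two $j$-step faces is again a $j$-step face. Therefore

$$R_j(L):=\{c|_L : c\in F^+\text{ for some $j$-step face $F$ for }L\}$$

is a convex cone, and $S^+|_L=R_0(L)\subset R_1(L)\subset\dots\subset R(L)$.

The next two lemmas show that $R_j(L)$ consists exactly of the inequalities on $L$ that follow from one block of dimension at most $j+2$.

**Lemma 1** *Let $F$ be a $j$-step face for $L$, and let $c\in F^+$. There is a block $B$ of dimension at most $j+2$ such that $c\ge0$ on $L\cap B^+$. If $c\in F^\perp$, then $c=0$ on $L\cap B^+$.*

*Proof* Let $s_1,\dots,s_j$ be a reduction sequence ending at $F$, and let $e^*\in\operatorname{int}S^+$. Put

$$E:=\operatorname{span}\{e^*,s_1,\dots,s_j,c\},\qquad B:=S^+\cap E.$$

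Since $S\cap E^\perp=\{0\}$, the cone $S+E^\perp$ is closed by (C1). Hence $B^+=S+E^\perp$.

Given $z\in L\cap B^+$, choose $y\in S$ with $z-y\in E^\perp$. Then $s_i(y)=s_i(z)=0$ for all $i$, so $y\in F$. Both claims follow from $c(z)=c(y)$. □

**Lemma 2** *If $B$ is a block of dimension at most $j+2$, then $\operatorname{cl}(B|_L)\subset R_j(L)$ for every subspace $L$.*

*Proof* Let $E:=\operatorname{span}B$. We build a linearly independent reduction sequence for $L$ inside $E$, starting with the empty one. Suppose that $s_1,\dots,s_i$ have been chosen, with $i\le j$. Put

$$M_i:=\operatorname{span}\{s_1,\dots,s_i\},\qquad P_i:=\operatorname{cl}(B+M_i).$$

Then $B\subset P_i\subset F_i^+$. It is therefore enough to reach some $i\le j$ for which $P_i|_L$ is closed.

If $P_i\cap L^\perp=M_i$, closedness follows from (C1). If $i=j$, then $\dim(E/M_j)\le2$, so $P_j$ is polyhedral and $P_j|_L$ is closed. In the remaining case choose $s_{i+1}\in(P_i\cap L^\perp)\setminus M_i$. This functional is nonnegative on $F_i$, so it extends the sequence. □

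**Theorem 2** *For an integer $j\ge0$, these assertions are equivalent:*

- (a) $w(S)\le j+2$,
- (b) *for every subspace $L\subset Z$, the cone $R_j(L)$ either equals $R(L)$ or contains a line.*

*Proof* [(a) ⇒ (b)] Suppose that $R_j(L)$ contains no line, and let $c\in R(L)$. By (a) and (2.1), $c$ lies in the closure of

$$\operatorname{cl}(B_1|_L)+\dots+\operatorname{cl}(B_N|_L)$$

for some blocks of dimension at most $j+2$. By Lemma 2, each summand lies in $R_j(L)$. The sum is then closed by (C2), and so $c\in R_j(L)$.

[(b) ⇒ (a)] We verify the defining property of the width by induction on $\dim L$. The case $L=\{0\}$ is trivial. Let $c\in R(L)$. If $c\in R_j(L)$, Lemma 1 applies.

Otherwise (b) provides a nonzero $\ell\in L^*$ with $\pm\ell\in R_j(L)$. By Lemma 1, there are blocks $B_1,B_2$ of dimension at most $j+2$ with

$$L\cap B_1^+\cap B_2^+\subset L':=\ker\ell.$$

By induction, $c\ge0$ on $K'\cap L'$ for some $(j+2)$-relaxation $K'$. Take $K:=K'\cap B_1^+\cap B_2^+$. □

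*Remark 1* The closest earlier results bound the dimension of a *single* subspace containing all the directions needed to approach a cone. See [9] for weakly infeasible semidefinite systems and [8] for general cones. Those bounds grow with the matrix order or with the length of chains of faces, and Lemma 1 is in the same spirit. With several blocks, the reduction can restart from $S$ as soon as one new equation has been derived. This is the meaning of the line in (b), and it leads to bounds independent of $m$.

## 5 Width of Facially Exposed Cones

We say that a subspace $L$ is *spanned* if $L=\operatorname{span}(S\cap L)$.

**Lemma 3** *Let $S$ be facially exposed and let $L$ be a subspace.*

- (i) *If $L$ is spanned, then $R_1(L)=R(L)$. If moreover $S$ is nice, then $S^+|_L=R(L)$.*
- (ii) *If $L$ is not spanned, there is a 2-step face $G$ for $L$ with $L\not\subset\operatorname{span}G$. If moreover $S$ is nice, $G$ can be taken to be a 1-step face.*

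*Proof* (i) Let $F$ be the smallest face containing $S\cap L$. Then $L$ meets $\operatorname{ri}F$ and $F\cap L=S\cap L$, so $R(L)=F^+|_L$ by [19, Corollary 16.4.2]. Since $L\subset\operatorname{span}F$, a functional exposing $F$ belongs to $L^\perp$. Thus $F$ is a 1-step face. If $S$ is nice, then $F^+=S^++F^\perp$ and $F^\perp\subset L^\perp$, so $F^+|_L=S^+|_L$.

(ii) Among the faces whose span contains $L$, choose one of least dimension and call it $F$. Since $L$ is not spanned, it misses $\operatorname{ri}F$. By [19, Theorem 11.2], some $c\in L^\perp$ is positive on $\operatorname{ri}F$. The face $G:=F\cap\ker c$ has smaller dimension than $F$, so $L\not\subset\operatorname{span}G$.

Let $s\in S^+$ expose $F$. Then $s,c$ is a reduction sequence for $L$ ending at $G$. If $S$ is nice, choose $c'\in S^+$ which agrees with $c$ on $\operatorname{span}F$. Then $s+c'$ belongs to $S^+\cap L^\perp$ and exposes $G$. □

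**Theorem 3** *A proper cone has width at most 2 if and only if it is polyhedral. If $S$ is a facially exposed proper cone, then*

$$w(S)=\begin{cases}1,&\text{if $S$ is polyhedral},\\ 3,&\text{if $S$ is nice and not polyhedral},\\ 4,&\text{if $S$ is not nice}.\end{cases}$$

*Proof* If $S$ is polyhedral, $S^+$ is a finite sum of rays, and $w(S)=1$. Conversely, let $w(S)\le2$. Blocks of dimension at most two are polyhedral, so (2.1) gives $R(L)=S^+|_L$ for all $L$. Thus every linear image of $S^+$ is closed. By Mirkil's theorem [12], a finite dimensional closed convex cone with this property is polyhedral. Hence $S^+$ and $S$ are polyhedral.

Now let $S$ be facially exposed. If $G$ is a $j$-step face for $L$ with $L\not\subset\operatorname{span}G$, then $R_j(L)$ contains the nonzero subspace $G^\perp|_L$. Lemma 3 and Theorem 2 therefore give $w(S)\le4$, and $w(S)\le3$ when $S$ is nice.

It remains to prove that $w(S)>3$ when $S$ is not nice. Take a face $F$ with $F^+\ne S^++F^\perp$, and put $V:=\operatorname{span}F$. The dual cone $P\subset V^*$ of $F$ is closed and contains no line, so it is generated by its extreme rays. Since $P\neq S^+|_V$, some $c$ spanning an extreme ray of $P$ does not belong to $S^+|_V$. Put

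$$L:=\ker c\subset V,\qquad G:=S\cap L=F\cap L.$$

Then $G$ is a face of $S$ strictly contained in $F$.

Any $s\in S^+\cap L^\perp$ restricts on $V$ to a nonnegative multiple of $c$. By the choice of $c$, this multiple is zero. Consequently,

$$S^+\cap L^\perp\subset F^\perp.\tag{5.1}$$

A functional exposing $G$ does not vanish on $F$. By (5.1), it does not vanish on $L$ either. Thus $\operatorname{span}G\ne L$, and $R(L)$ contains a line.

By (5.1), every 1-step face for $L$ contains $F$, so $R_1(L)\subset P|_L$. Suppose that $c_1,c_2\in P$ and $c_1+c_2=0$ on $L$. Then $c_1+c_2\in\mathbb R_+c$, and extremality gives $c_1\in\mathbb R_+c$, so $c_1|_L=0$. Thus $R_1(L)$ contains no line, and in particular it differs from $R(L)$. Theorem 2 yields $w(S)>3$. □

**Corollary 1** (Characterization of nice cones) *A proper cone is nice if and only if it is facially exposed and has width at most 3.*

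*Remark 2* Pataki [16] conjectured that facially exposed cones are nice. Roshchina [20] gave a counterexample in $\mathbb R^4$, so the third case of Theorem 3 does occur. A necessary condition and a sufficient condition for niceness in terms of tangent cones are given in [21]. The role of niceness in extended duals and in certificates of infeasibility is studied in [13, 17]. Corollary 1 says that what must be added to facial exposedness is exactly the sufficiency of three-dimensional blocks.

Without facial exposedness, the multipliers may need the whole space.

**Proposition 1** (Cones of prescribed width) *For $3\le k\le m$, there is a semialgebraic proper cone in $\mathbb R^m$ of width $k$.*

*Proof* Put $n:=k-1$. Let $\Delta_i$ be the Euclidean unit ball of $\operatorname{span}\{e_1,\dots,e_i\}\subset\mathbb R^n$. For $2\le i\le n$, define

$$Q_i:=\Delta_2+\dots+\Delta_i+e_{i+1}+\dots+e_n,\qquad T_i:=\operatorname{cone}(\{1\}\times Q_i).$$

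Then $T:=T_n$ is a semialgebraic proper cone in $\mathbb R^k$. For $i\ge3$, $Q_{i-1}$ is the face of $Q_i$ on which the coordinate $y_i$ attains its maximum value 1.

Let $a:=e_2+\dots+e_n$ and $L:=\operatorname{span}\{(1,a),(0,e_1)\}$. The set $Q_i$ contains the ball $a-e_i+\Delta_i$, which has the same affine hull as $Q_i$ and has $a$ on its relative boundary. So an affine function which is nonnegative on $Q_i$ and vanishes at $a$ agrees on $\operatorname{aff}Q_i$ with a nonnegative multiple of $1-y_i$.

This has two consequences. First, for $i\ge3$, one reduction step for $L$ leads from $T_i$ to $T_i$ or to $T_{i-1}$. Hence every $(n-2)$-step face for $L$ contains $T_2$. Second, an element of $T_2^+$ which vanishes at $(1,a)$ vanishes on $L$. Together, these show that $R_{n-2}(L)$ contains no line.

On the other hand, $T\cap L=T_2\cap L$ is the ray through $(1,a)$, so $R(L)$ does contain a line. By Theorem 2, $w(T)>n$, that is, $w(T)=k$.

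Finally, let $S:=T\times\mathbb R_+^{m-k}$. Its dual cone is the sum of $T^+\times\{0\}$ and finitely many rays, so $w(S)\le k$. Restricting a block of $S$ to $\mathbb R^k\times\{0\}$ and taking the closure gives a block of $T$ of no larger dimension. Hence $w(S)\ge w(T)=k$. □

## 6 Multipliers of Order Two for Hyperbolicity Cones

Let $\mathbb S_2$ be the space of real symmetric $2\times2$ matrices. A *multiplier of order two* for $S$ is a linear map $\Phi:Z\to\mathbb S_2$ such that $\Phi(z)\succeq0$ for all $z\in S$. It determines the set

$$B_\Phi:=\{\operatorname{Tr}[M\Phi(\cdot)]: M\succeq0\},\qquad\text{with}\quad B_\Phi^+=\{z:\Phi(z)\succeq0\}.$$

This set is closed. Indeed, (C1) applies unless some nonzero $M\succeq0$ gives the zero functional. In that case the matrices $\Phi(z)$ have a common nonzero kernel vector, and $B_\Phi$ is a ray or $\{0\}$. Thus $B_\Phi$ is a block of dimension at most three, and we call it a *Lorentz block*. Every ray of $S^+$ is a Lorentz block.

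A real homogeneous polynomial $p$ of degree $d$ on $Z$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and, for each $z$, all zeros of $t\mapsto p(z-te)$ are real. These zeros $\lambda_1(z)\le\dots\le\lambda_d(z)$ are the *eigenvalues* of $z$. The *hyperbolicity cone* $\Lambda$ consists of the points whose eigenvalues are all nonnegative. It is a closed convex cone with $e$ in its interior [4], and it is nice [10].

We normalize $p(e)=1$. The Helton–Vinnikov theorem [5, 7] states that, for any $u,y\in Z$, there are real symmetric $d\times d$ matrices $U,Y$ with

$$p(te+\alpha u+\beta y)=\det(tI+\alpha U+\beta Y)\quad\text{for all }t,\alpha,\beta\in\mathbb R.\tag{6.1}$$

If $y\in\Lambda$, then $Y\succeq0$, and therefore

$$\lambda_i(u+y)\ge\lambda_i(u)\qquad(u\in Z,\ y\in\Lambda,\ i=1,\dots,d).\tag{6.2}$$

If $y\in\Lambda\cap(-\Lambda)$, then $Y=0$. So $p$ factors through the quotient of $Z$ by $\Lambda\cap(-\Lambda)$, and its cone in that quotient is pointed.

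**Theorem 4** *Let $\Lambda$ be a hyperbolicity cone, pointed or not, and let $L$ be a subspace. These assertions are equivalent:*

- (a) $L\ne\operatorname{span}(\Lambda\cap L)$,
- (b) *there are $s,\ell,r\in Z^*$ with $s|_L=0$, $\ell|_L\neq0$ and*

$$\begin{pmatrix}s(z)&\ell(z)\\ \ell(z)&r(z)\end{pmatrix}\succeq0\quad\text{for all }z\in\Lambda.$$

*Proof* [(b) ⇒ (a)] The functional $\ell$ vanishes on $\Lambda\cap L$, but not on $L$.

[(a) ⇒ (b)] We argue by induction on $d$. For $d=0$ we have $\Lambda=Z$, and (a) cannot hold. Property (a) passes to the quotient by $\Lambda\cap(-\Lambda)$, and property (b) lifts back from it. So we may assume that $\Lambda$ is pointed.

If $\Lambda\cap L=\{0\}$, separation gives $s\in L^\perp\cap\operatorname{int}\Lambda^+$. Take $r=s$ and a sufficiently small $\ell$ with $\ell|_L\ne0$.

Otherwise fix a nonzero $u\in\Lambda\cap L$, and let $\mu$ be the multiplicity of $0$ as an eigenvalue of $u$. Pointedness gives $\mu<d$. By (a), $u\notin\operatorname{int}\Lambda$, so $\mu\ge1$.

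*Step 1: localization at $u$.* Given $y\in Z$, choose the matrices in (6.1) so that $U=\operatorname{diag}(U_1,0)$ with $U_1\succ0$. Let $Y_0$ be the lower right $\mu\times\mu$ block of $Y$. Then

$$p(u+\varepsilon(y-te))=\varepsilon^\mu\det U_1\,\det(Y_0-tI)+O(\varepsilon^{\mu+1}).$$

It follows that

$$P(\varepsilon,z):=\varepsilon^{-\mu}p(u+\varepsilon z)$$

is a polynomial. Moreover, $q:=P(0,\cdot)$ is homogeneous of degree $\mu$ and hyperbolic with respect to $e$. This is the localization of Atiyah, Bott and Gårding [1]. The eigenvalues of $y$ for $q$ are those of $Y_0$, so the hyperbolicity cone $\Lambda'$ of $q$ contains $\Lambda$.

If $L\ne\operatorname{span}(\Lambda'\cap L)$, the induction hypothesis for $q$ gives (b). We may thus assume that $\Lambda'\cap L$ has nonempty interior in $L$. By (a), we can choose a point $v$ of this interior with

$$v\notin\operatorname{span}(\Lambda\cap L).\tag{6.3}$$

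*Step 2: the pencil through $u$ and $v$.* Apply (6.1) with $y=v$. Here $Y_0\succeq0$, since $v\in\Lambda'$. Let $\nu:=\dim\ker Y_0$. In a suitable orthonormal basis,

$$U=\begin{pmatrix}U_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}Y_{11}&Y_{12}&Y_{13}\\Y_{21}&Y_{22}&0\\Y_{31}&0&0\end{pmatrix},$$

where $Y_{22}\succ0$ and the diagonal blocks have sizes $d-\mu$, $\mu-\nu$ and $\nu$. Blocks of size zero are omitted.

If $\nu=0$ or $Y_{13}=0$, a Schur complement shows that $U+\varepsilon Y\succeq0$ for small $\varepsilon>0$. Then $u+\varepsilon v\in\Lambda\cap L$, contrary to (6.3). Hence $\nu\ge1$ and

$$\kappa:=\operatorname{Tr}[Y_{31}U_1^{-1}Y_{13}]>0.$$

Multiply $U+\varepsilon Y-\varepsilon^2\tau I$ on both sides by $\operatorname{diag}(I,\varepsilon^{-1/2}I,\varepsilon^{-1}I)$. As $\varepsilon\downarrow0$, the product tends to

$$\begin{pmatrix}U_1&0&Y_{13}\\0&Y_{22}&0\\Y_{31}&0&-\tau I\end{pmatrix}.$$

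Taking determinants, we obtain, locally uniformly in $\tau\in\mathbb C$,

$$\varepsilon^{-\nu}P(\varepsilon,v-\varepsilon\tau e)\longrightarrow\det U_1\,\det Y_{22}\,\det(-Y_{31}U_1^{-1}Y_{13}-\tau I).\tag{6.4}$$

*Step 3: an analytic curve in $\Lambda^+$.* The polynomial $t\mapsto q(v-te)$ has a zero of order $\nu$ at $0$. Choose $\delta>0$ so that it has no other zero in $|t|\le\delta$. By Rouché's theorem, for $(\varepsilon,z)$ near $(0,v)$, the polynomial $t\mapsto P(\varepsilon,z-te)$ has exactly $\nu$ zeros in $|t|<\delta$ and none on $|t|=\delta$. Their sum

$$\sigma(\varepsilon,z)=\frac1{2\pi\mathrm i}\oint_{|t|=\delta}t\,\frac{\partial_t[P(\varepsilon,z-te)]}{P(\varepsilon,z-te)}\,dt$$

is real analytic near $(0,v)$, and $\sigma(0,v)=0$. Define $s,\ell\in Z^*$ by the expansion

$$D_z\sigma(\varepsilon,v)=s+2\varepsilon\ell+O(\varepsilon^2).\tag{6.5}$$

For $\varepsilon\ne0$, the zeros of $t\mapsto P(\varepsilon,z-te)$ are the numbers $\lambda_i(u+\varepsilon z)/\varepsilon$. By (6.2), each of them is nondecreasing in $z$ for the order defined by $\Lambda$. This holds for both signs of $\varepsilon$, since for $\varepsilon<0$ the order is reversed twice. For fixed small $\varepsilon\ne0$, the set of indices $i$ contributing to $\sigma$ is locally constant in $z$. Therefore

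$$D_z\sigma(\varepsilon,v)\in\Lambda^+\tag{6.6}$$

for small $\varepsilon\neq0$ and, by continuity, for $\varepsilon=0$.

*Step 4: the restrictions of $s$ and $\ell$ to $L$.* All points $z\in L$ near $v$ belong to $\Lambda'$, so they satisfy $\sigma(0,z)\ge0=\sigma(0,v)$. Thus $v$ is a local minimizer of $\sigma(0,\cdot)$ on $L$, and $s|_L=0$.

By (6.4) and Hurwitz's theorem, the $\nu$ zeros which make up $\sigma(\varepsilon,v)$, divided by $\varepsilon$, tend to the eigenvalues of $-Y_{31}U_1^{-1}Y_{13}$ as $\varepsilon\downarrow0$. Hence $\partial_\varepsilon\sigma(0,v)=-\kappa$.

The identity $P(\varepsilon,\theta z)=\theta^\mu P(\varepsilon\theta,z)$ gives

$$\sigma(\varepsilon,\theta v)=\theta\,\sigma(\varepsilon\theta,v)$$

for $(\varepsilon,\theta)$ near $(0,1)$. It follows that $\partial_\varepsilon\sigma(0,\theta v)=-\kappa\theta^2$. Differentiating at $\theta=1$ and using (6.5), we find $\ell(v)=-\kappa\ne0$.

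*Step 5: the choice of $r$.* Fix $e^*\in\operatorname{int}\Lambda^+$. By (6.5) and (6.6), there are $\varepsilon_0,\rho>0$ such that

$$s+2\varepsilon\ell+\varepsilon^2\rho e^*\in\Lambda^+\quad\text{for }|\varepsilon|\le\varepsilon_0.$$

Enlarge $\rho$ so that $\varepsilon_0\rho e^*\pm2\ell\in\Lambda^+$. Since $s\in\Lambda^+$, the inclusion then holds for all real $\varepsilon$. This is (b) with $r:=\rho e^*$. □

*Remark 3* For the cone of positive semidefinite matrices, Theorem 4 comes from the fact that a zero diagonal entry forces a zero row. This fact underlies Ramana's exact dual [18] and the certificates in [8]. See also [6] for products of Lorentz cones. The matrix argument covers spectrahedral cones, but by [14] these do not exhaust the hyperbolicity cones. In the proof above, matrices are used only on subspaces of dimension at most three.

*Example 1* Lorentz blocks do not suffice for all nice cones. The cone

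$$S=\{z\in\mathbb R^3: z_0\ge(z_1^4+z_2^4)^{1/4}\}$$

is facially exposed and has width at most 3, so it is nice. Put $u=(1,1,0)$ and $v=(0,0,1)$. The convex set $D=\{u+tv:t>0\}$ is disjoint from $S$, while $\operatorname{dist}(u+tv,S)=O(t^4)$.

Let $\Phi$ be a multiplier of order two. The trace and the determinant of $\Phi(u+tv)$ are polynomials in $t$ of degree at most two, and near $0$ they are bounded below by a negative multiple of $t^4$. So they are nonnegative near $0$. Hence no finite family of Lorentz blocks separates $D$ from $S$.

## 7 DC Inequalities with Conic Constraints without CQ's nor Limits

In this section $S$ is a nice proper cone. If $S$ is a hyperbolicity cone, a *small block* means a Lorentz block. Otherwise it means any block of dimension at most three.

**Lemma 4** *For every convex set $D\subset Z$, there are small blocks $B_1,\dots,B_N$, with $N\le\dim\operatorname{span}D$, such that $K:=\bigcap_jB_j^+$ and $L:=\operatorname{span}(D\cap K)$ satisfy one of the following:*

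- (i) $D\cap K=\emptyset$,
- (ii) *$L$ is spanned, and $D\cap K$ meets the interior of $S\cap L$ relative to $L$.*

*Case* (i) *occurs if and only if $D\cap S=\emptyset$.*

*Proof* Start with $N=0$ and $K=Z$. We show that, as long as neither (i) nor (ii) holds, one more small block lowers $\dim L$.

Suppose first that $L$ is not spanned. Then some small block $B$ has $L\cap B^+$ contained in a proper subspace of $L$. For a hyperbolicity cone this is Theorem 4. For any other nice cone, take the 1-step face $G$ of Lemma 3(ii), and apply Lemma 1 to some $c\in G^\perp\setminus L^\perp$.

Suppose next that $L$ is spanned. The nonempty convex set $D\cap K$ then misses the nonempty interior of $S\cap L$ in $L$. So some nonzero $c\in R(L)$ is nonpositive on $D\cap K$. By Lemma 3(i), $c$ extends to an element $z^*\in S^+$. For the block $B:=\mathbb R_+z^*$ we have $D\cap K\cap B^+\subset\ker c$.

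If $L=\{0\}$, one of (i) and (ii) holds. The process therefore stops after at most $\dim\operatorname{span}D$ steps. The last assertion follows from $S\subset K$. □

**Theorem 5** (Farkas lemma without limits) *Let $S$ be a nice proper cone and let the data of $(\star)$ be admissible. There are small blocks $B_1,\dots,B_N$, with $N\le m$, which depend only on $S$, $\mathcal H$ and $C\cap\operatorname{dom}f$, and for which these assertions are equivalent:*

- (a) *$(\star)$ holds,*
- (b) *for every $x^*\in\operatorname{dom}h^*$ there is $z^*\in S^+$ such that*

$$f(x)+\langle z^*,\mathcal H(x)\rangle\ge\langle x^*,x\rangle-h^*(x^*)$$

*for all $x\in C$ with $\mathcal H(x)\in-B_j^+$, $j=1,\dots,N$.*

*Proof* Put $\Omega:=C\cap\operatorname{dom}f$ and $D:=-\mathcal H(\Omega)-S$. Take the blocks, $K$ and $L$ from Lemma 4. Admissibility gives $D\cap S\ne\emptyset$, so case (ii) holds.

[(b) ⇒ (a)] If $x\in C$ and $\mathcal H(x)\in-S$, then (b) applies to $x$, and $\langle z^*,\mathcal H(x)\rangle\le0$. Taking the supremum over $x^*$ gives $f(x)\ge h^{**}(x)=h(x)$.

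[(a) ⇒ (b)] The function $\varphi:=f-\langle x^*,\cdot\rangle+h^*(x^*)$ is finite and convex on $\Omega$, and nonnegative on $\Omega\cap\mathcal H^{-1}(-S)$. Consider

$$G:=\{(z,t)\in(D\cap K)\times\mathbb R: -\mathcal H(x)-z\in S\text{ and }\varphi(x)<t\text{ for some }x\in\Omega\}.$$

This set is convex, projects onto $D\cap K$, and is disjoint from $(S\cap L)\times(-\infty,0]$. Separation in $L\times\mathbb R$ gives $c\in R(L)$ and $\alpha\ge0$, not both zero, such that

$$\alpha t\ge c(z)\quad\text{for all }(z,t)\in G.$$

If $\alpha=0$, then $c\ne0$ and $c\le0$ on $D\cap K$, which contradicts (ii). So we may take $\alpha=1$. By Lemma 3(i), $c$ extends to some $z^*\in S^+$.

Let $x\in\Omega$ satisfy $\mathcal H(x)\in-K$. Then $(-\mathcal H(x),t)\in G$ for every $t>\varphi(x)$, and hence $\varphi(x)+\langle z^*,\mathcal H(x)\rangle\ge0$. For $x\in C\setminus\Omega$ the inequality in (b) is trivial. □

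Exact multipliers on a suitably restricted domain go back to [2], where the restriction is expressed through the minimal face. Theorem 5 expresses the restriction by at most $m$ aggregated constraints, each involving at most three scalar functions. If nets are allowed, we obtain the following form of Theorem A.

**Corollary 2** (Certificates of order two) *Let $S$ be a pointed hyperbolicity cone, and let admissible data satisfy $(\star)$. For every $x^*\in\operatorname{dom}h^*$ there are multipliers of order two $\Phi_1,\dots,\Phi_N$, with $N\le m$, and a certificate for $x^*$ in which*

$$z_i^*=\sum_{j=1}^N\operatorname{Tr}[M_{ji}\Phi_j(\cdot)],\qquad M_{ji}\in\mathbb S_2,\quad M_{ji}\succeq0.$$

*Proof* Repeat the proof of [(b) ⇒ (c)] in Theorem 1, taking $K$ from Lemma 4(i). □

## 8 Convex and Hyperbolic Optimization without CQ's

Consider the problem

$$\text{(PC)}\qquad\text{minimize }f(x)\quad\text{s.t. }x\in C,\ \mathcal H(x)\in-\Lambda,$$

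where $f:X\to\mathbb R\cup\{+\infty\}$ and $C$ are convex, and $\mathcal H$ is $\Lambda$-convex. Semicontinuity, feasibility and attainment are not assumed.

**Proposition 2** (Exact relaxation of order two) *Let $\Lambda\subset Z$ be any hyperbolicity cone. There are multipliers of order two $\Phi_1,\dots,\Phi_N$ for $\Lambda$, with $N\le m$, such that*

$$\inf(\mathrm{PC})=\inf\{f(x): x\in C,\ \Phi_j(-\mathcal H(x))\succeq0,\ j=1,\dots,N\}.$$

*If $X=\mathbb R^n$ and $\mathcal H$ is affine, one can take $N\le\min\{m,n+1\}$.*

*Proof* The case $\Lambda=Z$ is trivial. Otherwise, after passing to the quotient by $\Lambda\cap(-\Lambda)$, we may assume that $\Lambda$ is proper. Put

$$\Omega:=\{x\in C:f(x)<\inf(\mathrm{PC})\}.$$

The convex set $D:=-\mathcal H(\Omega)-\Lambda$ is disjoint from $\Lambda$. By Lemma 4, at most $m$ constraints of the form $\Phi_j(-\mathcal H(x))\succeq0$ exclude every point of $\Omega$. Every feasible point of (PC) satisfies these constraints, so the two values agree.

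If $X=\mathbb R^n$ and $\mathcal H$ is affine, use instead the convex set $D:=-\mathcal H(\Omega)$. Its span has dimension at most $\min\{m,n+1\}$. □

A linear matrix inequality of order two is a three-dimensional second-order cone constraint. Taking $C=\mathbb R^n$ and $f$ linear, we get our last statement.

**Corollary 3** (Farkas lemma for hyperbolic systems) *Let $\Lambda$ be a hyperbolicity cone, $\mathcal A:\mathbb R^n\to Z$ an affine map, $c\in\mathbb R^n$ and $\beta\in\mathbb R$. These assertions are equivalent:*

- (a) $\mathcal A(x)\in\Lambda\Longrightarrow\langle c,x\rangle\ge\beta$,
- (b) *there are multipliers of order two $\Phi_1,\dots,\Phi_N$ for $\Lambda$, with $N\le n+1$, such that*

$$\Phi_j(\mathcal A(x))\succeq0,\ j=1,\dots,N\ \Longrightarrow\ \langle c,x\rangle\ge\beta.$$

With $c=0$ and $\beta=1$, this says that every inconsistent system $\mathcal A(x)\in\Lambda$ implies an inconsistent system of at most $n+1$ such second-order cone constraints. This includes the case where $\mathcal A(\mathbb R^n)$ is at distance zero from $\Lambda$.

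*Remark 4* Scheiderer [22] represents smooth hyperbolicity cones by second-order cone constraints with auxiliary variables. For general hyperbolicity cones, even semidefinite representations with auxiliary variables can fail to exist [15]. Mai and Magron [11] use sums of squares to produce semidefinite programs having the value of a given hyperbolic program. The relaxation in Proposition 2 depends on the objective and preserves the value rather than the feasible set. In exchange, it needs no smoothness and no auxiliary variable, and its size does not depend on the degree of $p$.

*Remark 5* The finite dimension of $Z$ cannot be dropped from Theorem 5 or from the conclusion that finite dimensional blocks suffice. Let $S$ be the cone of nonnegative functions in $C[-1,1]$. The system

$$tx_1+t^2x_2\ge0,\qquad t\in[-1,1],$$

implies $x_1\ge0$. A certificate is a net of measures $\pi_i\ge0$ with $\int t\,d\pi_i\to1$ and $\int t^2d\pi_i\to0$. Suppose that the $\pi_i$ lie in a finite dimensional space. On the span of their restrictions to $[-1,1]\setminus\{0\}$, the expression $\int t^2d|\pi|$ is a norm. These restrictions therefore tend to zero, and $\int t\,d\pi_i\to0$, a contradiction. So no finite family of finite dimensional blocks supports a certificate for this system.
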